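\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\eps}{\varepsilon}

\title{Optimal rates for estimating the autocorrelation of a continuous-time moving average process with long memory and heavy tails}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We determine the minimax rate for estimating the autocorrelation of a L\'evy driven moving average observed with step $\Delta$ up to time $N$. If the noise has $\alpha\in(2,4]$ moments and the kernel is $\beta$-H\"older with memory parameter $d\neq\frac14$, the rate is
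\[\max\{N^{-1/2},\;N^{2d-1},\;\Delta^{4\beta/\alpha}N^{2/\alpha-1}\}.\]
The last term has no counterpart for discrete-time moving averages. The sample autocorrelation is optimal for a fixed step, but it can lose a power of $\Delta$ when $\Delta\to0$. We construct an estimator that attains the rate without knowledge of $\alpha$, $\beta$ or $d$. For a fixed step, we also find a single L\'evy process with Pareto-type tails for which the exponent $2/\alpha-1$ cannot be improved at a generic kernel, even if the law of the noise is known.
\end{abstract}

\section{Introduction}
Let $X_t=\sum_{j\geq0}\psi_jZ_{t-j}$, $t\in\Z$, be a discrete-time moving average with centred i.i.d.\ noise of finite variance. If the fourth moment is infinite, the sample autocovariances converge more slowly than $N^{-1/2}$. The sample autocorrelations are not affected: under summability conditions on $(\psi_j)$, they satisfy Bartlett's central limit theorem, see Theorem 7.2.2 in \cite{BD}. The reason is that a large value of the noise inflates all autocovariances in the same proportion. The stable limits which Horv\'ath and Kokoszka \cite{HK} found under long memory cancel in the same way.

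Let now $(L_t)_{t\in\R}$ be a two-sided L\'evy process with $\E[L_1]=0$, $\E[L_1^2]=1$ and L\'evy measure $\nu$. For $f\in L^2(\R)$, consider
\[X_t:=\int_{-\infty}^{\infty}f(t-s)\,dL_s,\qquad \gamma(x):=\E[X_0X_x]=\int_{-\infty}^\infty f(s)f(s+x)\,ds.\]
We fix a lag $h\in\N$ and want to estimate $\rho=\rho_f:=\gamma(h)/\gamma(0)$ from
\begin{equation}\label{data}
X_\Delta,X_{2\Delta},\ldots,X_N,\qquad\text{where }N\in\N\text{ and }1/\Delta\in\N.
\end{equation}
Sums over $t$ always run through $\Delta\Z$. For $l\in\N_0$ we put
\[\hat\gamma_N(l):=\frac{\Delta}{N}\sum_{0<t\leq N-l}X_tX_{t+l},\qquad G_l(s):=\Delta\sum_t f(t-s)f(t+l-s),\]
and $\hat\rho_N:=\hat\gamma_N(h)/\hat\gamma_N(0)$. A jump of size $x$ at time $s$ adds about $x^2G_l(s)$ to $N\hat\gamma_N(l)$. The proportions now depend on the position of the jump between two observations, and the cancellation fails.

Cohen and Lindner \cite{CL} discovered this as an additional fourth moment term in Bartlett's formula. Spangenberg \cite{Sp} treated $\Delta=1$ and kernels with $f(t)\sim C_dt^{d-1}$, $d\in(0,\frac12)$. For symmetric $L$ without Gaussian part and with regularly varying tails of index $\alpha\in(2,4)$, he obtained a Rosenblatt limit for $\hat\rho_N$ at the rate $N^{2d-1}$ if $d>1/\alpha$. If $d<1/\alpha$, his limit is a stable integral of $G_h-\rho G_0$, and the rate is $N^{2/\alpha-1}$ up to a slowly varying factor. Infinite variance was studied by Drapatz \cite{Dr} and by Fasen-Hartmann and Mayer \cite{FM}, who showed that the Whittle estimator for sampled stable CARMA processes is in general inconsistent. Slow rates for sample autocorrelations also occur in periodic and in nonlinear models \cite{AM,DM}.

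All these results concern particular statistics. They do not tell whether the slow rate is a defect of the statistic or a real loss of information. For $\gamma(0)$ the loss is expected, because one estimates a mean with fewer than two moments, cf.\ \cite{DLLO}. The usual proof hides a rare large value in the law of the noise. It gives nothing for $\rho$, which does not depend on that law.

In this article we answer the question. In section 2 we determine the minimax rate for every step $\Delta$. For a fixed step, the exponents of \cite{CL,Sp} turn out to be the best possible for any estimator. For a small step, a new estimator does better than $\hat\rho_N$, and it attains the minimax rate adaptively. In section 3 we show that the loss persists for one fixed and known L\'evy process and one fixed kernel, both satisfying the assumptions of \cite{Sp}. In section 4 we compare with discrete time and discuss the choice of the step.

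Several of our tools are borrowed. The estimator combines the decomposition of a variance into Haar wavelet variances \cite{Pe} with Lepski's method \cite{Le}, in the form given in \cite{GN}. The lower bounds use Le Cam's two-point method \cite{Ts}. The heavy-tailed pair in section 2 starts from the non-uniqueness of integral representations of stable vectors, see Chapter 3 in \cite{ST}. Section 3 uses Erlang's approximation of a constant by a sum of exponential variables, and moment matching under Gaussian smoothing as in \cite{LNS}.

We close this section with some notation. The letters $c$ and $C$ stand for positive constants which may change from line to line. In section 2 they depend only on $h,\alpha,\beta,d$ and $K$. We write $\|\cdot\|_p$ for $L^p$-norms of functions and of random variables, and $\TV(P,P'):=\sup_B|P(B)-P'(B)|$. For $\beta=i+\beta'$ with $i\in\N_0$ and $\beta'\in(0,1]$, the $C^\beta$-norm is the sum of the supremum norms of the derivatives of order $0,\ldots,i$ and of the $\beta'$-H\"older constant of the last one. The quadratic variation of $L$ is $[L]$. A ratio with vanishing denominator in an estimator is read as $0$. Finally,
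\[\eps:=\Delta^\beta,\qquad d_*:=\max\{d,\tfrac14\}.\]

\section{Theorem for an arbitrary sampling step}
Let $\mathcal M=\mathcal M(\alpha,\beta,d,K)$ consist of all pairs $(f,L)$ as above such that $\int|x|^\alpha\,\nu(dx)\leq K$, $f$ vanishes on $(-\infty,0]$, $\|f\|_2\geq1$, and
\begin{equation}\label{class}
\|f\|_{C^\beta[t-1,t+1]}\leq K(1+t)^{d-1},\qquad |f(t+1)-f(t)|\leq K(1+t)^{d-2},\qquad t\geq0.
\end{equation}
Define
\begin{align*}
r_{N,\Delta}&:=\max\{N^{-1/2},\;N^{2d-1},\;\Delta^{4\beta/\alpha}N^{2/\alpha-1}\},\\
\bar r_{N,\Delta}&:=\max\{N^{-1/2},\;N^{2d-1},\;\Delta^{\beta}N^{2/\alpha-1}\}.
\end{align*}
The first is the minimax rate, and the second is the worst-case rate of the sample autocorrelation.

\begin{theorem}\label{minimax}
Let $\alpha\in(2,4]$, $\beta>0$ and $d\in(0,\frac12)\setminus\{\frac14\}$, and let $K$ be sufficiently large.

(a) The estimator $\tilde\rho_N$ constructed below, which does not depend on $\alpha,\beta,d$ or $K$, satisfies
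\[\lim_{x\to\infty}\limsup_{N\to\infty}\,\sup_\Delta\,\sup_{(f,L)\in\mathcal M}\PP\big[|\tilde\rho_N-\rho|>x\,r_{N,\Delta}\big]=0.\]

(b) There is a $c>0$ such that, with $T$ ranging over all estimators based on (\ref{data}),
\[\liminf_{N\to\infty}\,\inf_\Delta\,\inf_T\,\sup_{(f,L)\in\mathcal M}\PP\big[|T-\rho|\geq c\,r_{N,\Delta}\big]\geq\tfrac14.\]

(c) Statement (a) holds with $\hat\rho_N$ and $\bar r_{N,\Delta}$ in place of $\tilde\rho_N$ and $r_{N,\Delta}$. Conversely, for some $c>0$,
\[\liminf_{N\to\infty}\,\inf_\Delta\,\sup_{(f,L)\in\mathcal M}\PP\big[|\hat\rho_N-\rho|\geq c\,\bar r_{N,\Delta}\big]>0.\]
\end{theorem}

We first construct $\tilde\rho_N$ and prove (a) with the help of three lemmas. The idea is to give less weight to blocks of observations which contain a large jump. This causes a bias only if both the weight and the effect of a jump depend on its position. Each dependence is of order $\eps$, so the bias is of order $\eps^2$. Under long memory the effect of a jump leaves its block, and we therefore treat each time scale with its own block length.

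For $j\in\N_0$ we always write $m=2^j$. Define
\[Y^{(j)}_t:=\frac1{2m}\sum_{i=0}^{m-1}\big(X_{t-ih}-X_{t-(i+m)h}\big),\qquad V_j:=\E[(Y^{(j)}_t)^2],\qquad R_j:=\frac{V_j}{V_0}.\]
By the parallelogram identity,
\[V_j=\Var\Big(\frac1m\sum_{i=0}^{m-1}X_{ih}\Big)-\Var\Big(\frac1{2m}\sum_{i=0}^{2m-1}X_{ih}\Big).\]
Hence $\sum_{j\geq0}V_j=\gamma(0)$. Since $2V_0=\gamma(0)-\gamma(h)$, we get
\begin{equation}\label{rhoR}
\rho=1-\frac{2}{1+\sum_{j\geq1}R_j}.
\end{equation}

Let $J$ be the largest integer with $2^{J+2}h\leq N$. Then $Y_t^{(j)}$ is observed for $j\leq J$ and lattice points $t\in(N/2,N]$. Let $\Lambda:=\{N2^{-i}:i\in\N_0\}\cap[\sqrt N,N]$. For $\lambda\in\Lambda$ and $1\leq j\leq J$, put
\begin{equation}\label{blocks}
n:=\Big\lfloor\frac\lambda2\Big(\frac N\lambda\Big)^{\log m/\log N}\Big\rfloor,\qquad k:=\Big\lfloor\frac N{2n}\Big\rfloor.
\end{equation}
With the blocks $B_b:=(N-bn,N-(b-1)n]$ and $A_{i,b}:=\Delta\sum_{t\in B_b}(Y_t^{(i)})^2$ for $i\in\{0,j\}$, define
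\[\hat R_j(\lambda):=\frac{\frac1k\sum_{b=1}^kA_{j,b}/(n+A_{0,b})}{\frac1k\sum_{b=1}^kA_{0,b}/(n+A_{0,b})},\qquad
\tilde\rho(\lambda):=1-\frac{2}{1+\sum_{j=1}^J\hat R_j(\lambda)}.\]
Let $\mathcal I_\lambda$ be the closed interval with centre $\tilde\rho(\lambda)$ and radius $\lambda/N$. Take the smallest $\lambda\in\Lambda$ for which $\bigcap_{\lambda'\in\Lambda,\,\lambda'\geq\lambda}\mathcal I_{\lambda'}$ is not empty. The estimator $\tilde\rho_N$ is the midpoint of this intersection.

Denote the kernel of the moving average $Y^{(j)}$ by $g_j$, and set
\[q_j(u,v):=\Delta\sum_tg_j(t-u)g_j(t-v),\qquad Q_j(u):=q_j(u,u),\qquad w_m(x):=(1+|x|/m)^{d-2}.\]
The function $Q_j$ is non-negative, has period $\Delta$ and has mean value $V_j$.

\begin{lemma}\label{deterministic}
For $(f,L)\in\mathcal M$ we have
\begin{gather*}
|\gamma(x)|\leq C(1+|x|)^{2d-1},\qquad \|G_l-\gamma(l)\|_\infty\leq C\eps(1+l)^{2d-1},\qquad |g_j|\leq Cm^{d-1}w_m,\\
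V_0\geq c,\qquad V_j\leq Cm^{2d-1},\qquad \|Q_j-V_j\|_\infty\leq C\eps m^{2d-1}.
\end{gather*}
\end{lemma}

\begin{proof}
The bound on $\gamma$ follows from $|f(t)|\leq K(1+t)^{d-1}$. The function $s\mapsto\sum_{i\in\Z}f(i-s)f(i+l-s)$ has period $1$ and mean value $\gamma(l)$. Its $C^\beta$-norm is at most
\[C\sum_{i\geq0}(1+i)^{d-1}(1+i+l)^{d-1}\leq C(1+l)^{2d-1},\]
and $G_l(s)$ is its average over the points $s+\Delta,s+2\Delta,\ldots,s+1$. Such an average equals the mean value for every trigonometric polynomial of degree less than $1/\Delta$. By Jackson's theorem, see Section III.13 in \cite{Zy}, these polynomials approximate a periodic function uniformly within $C\Delta^\beta$ times its $C^\beta$-norm. This proves the second bound.

For $t\leq4mh$ we have $|g_j(t)|\leq Cm^{-1}\sum_{i=1}^{2m}i^{d-1}\leq Cm^{d-1}$. For $t>4mh$, the second condition in (\ref{class}) gives $|g_j(t)|\leq Cmt^{d-2}$. The bounds on $g_j$ and on $V_j=\|g_j\|_2^2$ follow. Expanding the square shows that
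\[Q_j-V_j=\frac1{4m^2}\sum_{0\leq i,i'<2m}\pm\big(G_{|i-i'|h}-\gamma(|i-i'|h)\big),\]
which yields the last bound. Finally, choose $i\leq C$ with $|\gamma(ih)|\leq\frac12$. Then $1\leq\|f-f(\cdot-ih)\|_2^2\leq i^2\|f-f(\cdot-h)\|_2^2=4i^2V_0$.
\end{proof}

As in \cite{HK,Sp}, we separate diagonal from non-diagonal terms. For $q\in L^2(\R^2)$ let
\[I(q):=\iint_{u<v}\big(q(u,v)+q(v,u)\big)\,dL_u\,dL_v.\]
It\^o's isometry and integration by parts give, for $g,\tilde g\in L^2(\R)$,
\begin{equation}\label{product}
\|I(q)\|_2\leq\sqrt2\,\|q\|_2,\qquad \int g\,dL\int\tilde g\,dL=\int g\tilde g\,d[L]+I(g\otimes\tilde g).
\end{equation}
For bounded $H$ we also have
\begin{equation}\label{lln}
\Big\|\int_{(0,n]}H\,d[L]-\int_0^nH(u)\,du\Big\|_1\leq C\|H\|_\infty\,n^{2/\alpha}.
\end{equation}
Indeed, the jumps with $|x|\leq n^{1/\alpha}$ contribute a variance of at most $K\|H\|_\infty^2n^{4/\alpha}$. The other jumps, compensated, contribute at most $2K\|H\|_\infty n^{2/\alpha}$ in $L^1$.

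\begin{lemma}\label{decomposition}
Let $B$ be a half-open interval of length $n$ with integer end points, closed on the right. Then $\Delta\sum_{t\in B}(Y_t^{(j)})^2=D_j+O_j+F_j$, where $D_j:=\int_BQ_j\,d[L]$, $O_j:=I(q_j1_{B\times B})$, and
\[\|q_j1_{B\times B}\|_1\leq Cnm^{2d},\qquad \|O_j\|_2\leq Cn^{1/2}m^{2d-1/2},\qquad \|F_j\|_1\leq Cm^{2d}.\]
\end{lemma}

\begin{proof}
Over a unit interval $w_m$ changes by a bounded factor, so lattice sums may be bounded by integrals. As $d-2<-1$, we get
\[|q_j(u,v)|\leq Cm^{2d-2}(w_m*w_m)(u-v)\leq Cm^{2d-1}w_m(u-v).\]
This implies the first two bounds. By (\ref{product}), $F_j=\int e(u,u)\,d[L]_u+I(e)$ with
\[e(u,v):=\Delta\sum_t\big(1_B(t)-1_B(u)1_B(v)\big)g_j(t-u)g_j(t-v).\]
Put $a(u,t):=|1_B(t)-1_B(u)|\,w_m(t-u)$. Then $\|a\|_2^2\leq2\int|x|w_m(x)^2\,dx\leq Cm^2$, and hence $\int|e(u,u)|\,du\leq Cm^{2d-2}\|a\|_2^2\leq Cm^{2d}$. Moreover
\[|e(u,v)|\leq Cm^{2d-2}\int\big(a(u,t)w_m(t-v)+a(v,t)w_m(t-u)\big)\,dt.\]
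By Young's inequality, $\|e\|_2\leq Cm^{2d-2}\|a\|_2\|w_m\|_1\leq Cm^{2d}$.
\end{proof}

The next lemma is the main estimate.

\begin{lemma}\label{main}
Let $B_1,\ldots,B_k$ be disjoint intervals as in Lemma \ref{decomposition}, let $\mu:=\eps m^{2d-1}$, and define
\[Z_j:=\frac1k\sum_{b=1}^k\frac{A_{j,b}-R_jA_{0,b}}{n+A_{0,b}}.\]
Then
\[\|Z_j\|_1\leq C\Big(\frac{m^{2d}}n+\frac{m^{2d-1/2}}{\sqrt{nk}}+\mu\eps\,n^{1-\alpha/2}+\mu\,n^{-\alpha/4}+\frac{\mu\,n^{1-\alpha/4}}{\sqrt{nk}}\Big).\]
\end{lemma}

\begin{proof}
1. Consider one block $B$ and drop the index $b$. Put $H:=Q_j-R_jQ_0$. By Lemma \ref{deterministic}, $R_j\leq Cm^{2d-1}$ and $|H|\leq C\mu$. We have
\[A_j-R_jA_0=\int_BH\,d[L]+O+F,\]
where $O:=O_j-R_jO_0$, its kernel $q$, and $F:=F_j-R_jF_0$ obey the three bounds of Lemma \ref{decomposition}. Since $\int_BH(u)\,du=0$, the Gaussian part of $L$ does not contribute to the first term. That term is therefore the sum of $H(u)x^2$ over the jumps, with times $u\in B$ and sizes $x$.

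Choose a constant $\eps_0>0$ such that $Q_0\geq V_0/2$ whenever $\eps\leq\eps_0$. In that case let $D:=\int_BH\,d[L]$ and $\nu':=\nu$. If $\eps>\eps_0$, let $D$ be the part of the sum with $x^2\leq n$, and let $\nu'$ be the restriction of $\nu$ to $\{x^2\leq n\}$. Since $\int_{x^2>n}x^2\,\nu(dx)\leq Kn^{1-\alpha/2}$, we have in both cases
\begin{equation}\label{step1}
\|A_j-R_jA_0-D-O\|_1\leq C\big(m^{2d}+\mu\eps\,n^{2-\alpha/2}\big).
\end{equation}

2. Let $W:=1/(n+D_0)=\int_0^\infty e^{-nz}e^{-zD_0}\,dz$. Let $\E_z$ and $\Var_z$ refer to the probability measure with density $e^{-zD_0}/\E[e^{-zD_0}]$. For an integrable random variable $U$,
\begin{equation}\label{laplace}
|\E[UW]|\leq\int_0^\infty e^{-nz}\,|\E_z[U]|\,dz,\qquad \E[U^2W^2]\leq\int_0^\infty ze^{-nz}\,\E_z[U^2]\,dz.
\end{equation}
Under the new measure the Gaussian part of $L$ is unchanged and remains independent of the jumps. The jumps in $B$ form a Poisson process with intensity $e^{-zQ_0(u)x^2}\,du\,\nu(dx)$.

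Put $\psi(z):=z^{\alpha/2-2}+n^{2-\alpha/2}$. For every $y$ between $Q_0(u)$ and $V_0$,
\[\int x^4e^{-zyx^2}\,\nu'(dx)\leq C\psi(z).\]
For $\eps\leq\eps_0$ this holds because $y\geq c$, and for $\eps>\eps_0$ because $x^2\leq n$. Hence $\Var_z(D)\leq Cn\mu^2\psi(z)$. Using $\int_BH(u)\,du=0$, the mean value theorem and $|Q_0-V_0|\leq C\eps$, we gain a second factor $\eps$ in the mean:
\[|\E_z[D]|=\Big|\int_B\int H(u)x^2\big(e^{-zQ_0(u)x^2}-e^{-zV_0x^2}\big)\,\nu'(dx)\,du\Big|\leq Cn\mu\eps\,z\psi(z).\]
Now $\int_0^\infty e^{-nz}z\psi(z)\,dz\leq Cn^{-\alpha/2}$ and $\int_0^\infty e^{-nz}z^3\psi(z)^2\,dz\leq Cn^{-\alpha}$. Thus (\ref{laplace}) gives
\begin{equation}\label{DW}
|\E[DW]|\leq C\mu\eps\,n^{1-\alpha/2},\qquad \|DW\|_2\leq C\mu\,n^{1/2-\alpha/4}.
\end{equation}

3. Under the new measure $L$ has independent increments. On $B$, their means have the density
\[b_z(u):=\int x\big(e^{-zQ_0(u)x^2}-1\big)\,\nu(dx).\]
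Since $1-e^{-y}\leq\sqrt y$, we have $|b_z|\leq C\sqrt z$. The formula $\E_z[I(q)]=\iint q(u,v)b_z(u)b_z(v)\,du\,dv$ is clear for step functions on $B\times B$ vanishing near the diagonal. It extends to $L^2(B\times B)$ because the density of the new measure is bounded. So $|\E_z[O]|\leq Cznm^{2d}$. By (\ref{laplace}) and $W\leq1/n$,
\begin{equation}\label{OW}
|\E[OW]|\leq Cm^{2d}/n,\qquad \|OW\|_2\leq Cm^{2d-1/2}n^{-1/2}.
\end{equation}

4. The actual weight is $W':=1/(n+A_0)$. It satisfies
\[|W-W'|=WW'|O_0+F_0|\leq n^{-1}\min\{1,|O_0+F_0|/n\},\]
so that
\[\|W-W'\|_2\leq n^{-2}\|O_0\|_2+n^{-3/2}\|F_0\|_1^{1/2}\leq Cn^{-3/2}.\]
Therefore $\|O(W-W')\|_1\leq Cm^{2d}/n$. We claim that $\|D(W-W')\|_1\leq C\mu n^{-\alpha/4}$. If $\eps>\eps_0$, then $D$ is centred with variance at most $C\mu^2n^{3-\alpha/2}$, and the Cauchy--Schwarz inequality applies. If $\eps\leq\eps_0$, then $|H|\leq C\mu Q_0$ and thus $|DW|\leq C\mu$. Together with (\ref{DW}), this gives
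\[\|D(W-W')\|_1\leq n^{-1}\big(\|DW\|_2\|O_0\|_2+C\mu\|F_0\|_1\big)\leq C\mu n^{-\alpha/4}.\]

5. By (\ref{step1}) and step 4, each summand of $Z_j$ may be replaced by $(D+O)W$, at a cost covered by the first, third and fourth term of the asserted bound. These new summands depend only on the increments of $L$ in their own blocks, so they are i.i.d. The $L^1$-norm of their average is at most $|\E[(D+O)W]|+k^{-1/2}\|(D+O)W\|_2$. Now apply (\ref{DW}) and (\ref{OW}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{minimax} (a)]
In (\ref{blocks}) we always have $n\geq c\sqrt N$ and $nk\geq N/4$. By Lemma \ref{decomposition} and (\ref{lln}), $\|A_{0,b}/n-V_0\|_1\leq Cn^{2/\alpha-1}$. So the denominator of $\hat R_j(\lambda)$ differs from $V_0/(1+V_0)$ by at most $CN^{1/\alpha-1/2}$ in $L^1$. There are $O(\log^2N)$ pairs $(j,\lambda)$. Hence the event $\Omega_N$ that all denominators exceed $V_0/(2+2V_0)$ has probability tending to one, uniformly in $\Delta$ and over $\mathcal M$. On $\Omega_N$, (\ref{rhoR}) and $\sum_{j>J}R_j\leq CN^{2d-1}$ yield
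\[|\tilde\rho(\lambda)-\rho|\leq C\sum_{j=1}^J|Z_j|+CN^{2d-1}.\]

Put $\lambda_*:=Nr_{N,\Delta}=\max\{N^{2d_*},(N\eps^2)^{2/\alpha}\}$ and let $\lambda\geq\lambda_*$. The block length in (\ref{blocks}) is non-decreasing in $\lambda$, and we get
\[n\geq c\lambda_*,\qquad cN^{2d_*}m^{1-2d_*}\leq n\leq\lambda m^{1-2d}.\]
Since $\eps^2\leq\lambda_*^{\alpha/2}/N$ and $0\leq1-\alpha/4\leq\frac12$,
\[\eps^2n^{1-\alpha/2}\leq C\frac{\lambda_*}N,\qquad \eps n^{-\alpha/4}\leq C\frac{\eps n^{1-\alpha/4}}{\sqrt N}\leq C\frac{\lambda_*}N\Big(\frac n{\lambda_*}\Big)^{1/2}\leq C\frac{\sqrt{\lambda\lambda_*}}N\,m^{1/2-d}.\]
Lemma \ref{main} therefore gives
\[\|Z_j\|_1\leq C\Big(N^{-2d_*}m^{2d+2d_*-1}+N^{-1/2}m^{2d-1/2}+\frac{\sqrt{\lambda\lambda_*}}N\,m^{d-1/2}\Big).\]
We sum over $m=2^j\leq N$. As $d\neq\frac14$, the first two terms contribute at most $CN^{2d_*-1}$. Hence $\E[|\tilde\rho(\lambda)-\rho|1_{\Omega_N}]\leq C\sqrt{\lambda\lambda_*}/N$, and by Markov's inequality
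\[\PP[\{\rho\notin\mathcal I_\lambda\}\cap\Omega_N]\leq C\sqrt{\lambda_*/\lambda}.\]

Fix $x\geq1$. For large $N$, uniformly in $\Delta$, there is a $\lambda_1\in\Lambda\cap[x\lambda_*,2x\lambda_*]$. With probability at least $\PP[\Omega_N]-Cx^{-1/2}$, all intervals $\mathcal I_\lambda$ with $\lambda\geq\lambda_1$ contain $\rho$. Then $\tilde\rho_N\in\mathcal I_{\lambda_1}$ by construction, and $|\tilde\rho_N-\rho|\leq2\lambda_1/N\leq4x\,r_{N,\Delta}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{minimax} (b)]
Suppose that two models in $\mathcal M$ have autocorrelations $\rho_0,\rho_1$, and that their laws of (\ref{data}) have total variation distance at most $\frac12$. Then every estimator has an error of at least $|\rho_0-\rho_1|/2$ with probability at least $\frac14$ in one of them. We construct such a pair for each term of $r_{N,\Delta}$. Fix a smooth $\chi\geq0$ with support in $(0,1)$ and $\|\chi\|_2^2=2$. Let $c_0\in(0,\frac12]$ be a small constant.

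1. Let $L$ be Brownian motion. For $0<\theta\leq\eta\leq1$ and $e_\theta(t):=e^{-\theta t}1_{(0,\infty)}(t)$, consider
\[f:=(\chi'+\eta\chi)*e_\theta=\chi+(\eta-\theta)\,\chi*e_\theta.\]
With $\gamma_\chi(x):=\int\chi(s)\chi(s+x)\,ds$, Fourier transformation gives
\[\gamma(l)=2\cdot1_{\{l=0\}}+\frac{\eta^2-\theta^2}{2\theta}\int\gamma_\chi(x)e^{-\theta|l-x|}\,dx,\qquad l\in\N_0.\]
We compare two values $\theta_0,\theta_1$ for the same $\eta$, taking
\[(\eta,\theta_0,\theta_1)=\big(1,\,1,\,1-c_0N^{-1/2}\big)\qquad\text{or}\qquad\Big(N^{d-1},\,\frac1N,\,\frac{1-c_0}N\Big).\]
For $t\geq1$, $f(t)$ is a bounded multiple of $\eta e^{-\theta t}$, so all four kernels satisfy (\ref{class}) for large $K$. In the first case $\rho_0=0$ and $\rho_1\geq cN^{-1/2}$. In the second case $\rho_i\sim\|\chi\|_1^2\eta^2/(4\theta_i)$, so that $\rho_1-\rho_0\geq cN^{2d-1}$.

The data are obtained by convolving $\chi'+\eta\chi$ with the path on $[-1,N]$ of a stationary Ornstein--Uhlenbeck process with parameter $\theta$. By Girsanov's theorem, the Kullback--Leibler divergence of the two path laws is
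\[\frac12\Big(\frac{\theta_1}{\theta_0}-1-\log\frac{\theta_1}{\theta_0}\Big)+\frac{(N+1)(\theta_0-\theta_1)^2}{4\theta_0}\leq Cc_0^2.\]
Pinsker's inequality now settles the first two terms.

2. For the third term we may assume $N\eps^2\geq1$, since otherwise it is smaller than $1/N$. Put
\[\tau:=(N\eps^2)^{1/\alpha},\qquad\delta:=\tau^{2-\alpha}\in(0,1],\qquad p:=2-\delta.\]
Both models have the same L\'evy process. It is symmetric, has no Gaussian part, and has the tempered $p$-stable L\'evy measure
\[\nu(dx):=\frac{|x|^{-1-p}e^{-x^2/\tau^2}}{\tau^\delta\,\Gamma(\delta/2)}\,dx.\]
Then $\int x^2\,\nu(dx)=1$. Since $1/\Gamma(\delta/2)\leq\delta$,
\[\int|x|^\alpha\,\nu(dx)=\tau^{\alpha-2}\,\frac{\Gamma((\alpha-2+\delta)/2)}{\Gamma(\delta/2)}\leq C.\]
Let now $\eta:=c_0\eps$, $\xi(t):=\cos(2\pi t/\Delta)$ and $\phi(t):=\int_0^t(1+\eta\xi(s))\,ds$. Define
\begin{equation}\label{pair}
f_0(t):=\chi(t)+\eta\,\xi(t)\chi(t-h),\qquad f_1(t):=\phi'(t)^{1/p}f_0(\phi(t)).
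\end{equation}
The function $\eta\xi$ has bounded $C^\beta$-norm, hence so have $f_0$ and $f_1$. Both vanish outside $(0,h+1)$. Note that $\phi(t+s)=t+\phi(s)$ for $t\in\Delta\Z$. By substitution, the autocovariance of the second model is therefore
\begin{equation}\label{gamma1}
\gamma_1(l)=\int v(u)f_0(u)f_0(u+l)\,du,\quad l\in\N_0,\qquad v:=(\phi'\circ\phi^{-1})^{\delta/p}.
\end{equation}
As $v\geq\frac12$, both models belong to $\mathcal M$ for large $K$.

3. Represent a jump of size $x$ at time $-s$ by the point $(s,x)$. Only $s\in(-N,h+1)$ matters. For $t\in\Delta\Z$ we have $xf_1(t+s)=x'f_0(t+s')$, where
\[(s',x'):=(\phi(s),ax),\qquad a=a(s):=\phi'(s)^{1/p}.\]
This map preserves the measure $|x|^{-1-p}\,ds\,dx$. So the points $(s',x')$ form a Poisson process on the same set, whose intensity $\Pi_1$ arises from $\Pi_0:=ds\,\nu(dx)$ by replacing $e^{-x^2/\tau^2}$ by $e^{-x^2/(a\tau)^2}$. By symmetry no compensators occur. In both models $X_t$ is thus the almost sure limit, as $i\to\infty$, of the sum of $xf_0(t+s)$ over the points with $|x|>1/i$ of a Poisson process, with intensity $\Pi_0$ or $\Pi_1$.

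The Hellinger affinity of two Poisson laws is $\exp(-\frac12\int(\sqrt{d\Pi_0}-\sqrt{d\Pi_1})^2)$, see \cite{Ta}. The squared total variation distance is hence at most the integral in this formula. As $|a-1|\leq\eta$, the integral is bounded by
\[CN\eta^2\delta\tau^{-\delta}\int\frac{x^4}{\tau^4}\,e^{-cx^2/\tau^2}|x|^{\delta-3}\,dx\leq CN\eta^2\delta\tau^{-2}=Cc_0^2,\]
with $C$ independent of $c_0$.

4. It remains to compare the autocorrelations. Since $|\phi^{-1}(u)-u|\leq\eta\Delta$, the $\Delta$-periodic function $v$ satisfies $v=1+\frac\delta p(\eta\xi+O(\eta^2))$. Let $U$ have the density $\chi^2/2$ and write $\bar\xi:=\xi(U)$. Then $\rho_0=\eta\E[\bar\xi]/\E[1+\eta^2\bar\xi^2]$, and (\ref{gamma1}) gives
\[\gamma_1(h)-\rho_0\gamma_1(0)=2\,\E\big[(v(U)-1)\big(\eta\bar\xi-\rho_0(1+\eta^2\bar\xi^2)\big)\big]=\frac{2\delta\eta^2}p\big(\Var(\bar\xi)+O(\eta)\big).\]
The variance is positive for every $\Delta$. It tends to $\frac12$ as $\Delta\to0$ by the Riemann--Lebesgue lemma, so it is bounded below. For small $c_0$ we conclude that
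\[\rho_1-\rho_0\geq c\,\delta\eps^2=c\,\tau^2/N=c\,\Delta^{4\beta/\alpha}N^{2/\alpha-1}.\qedhere\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{minimax} (c)]
Let $l\in\{0,h\}$ and $q(u,v):=\Delta\sum_{0<t\leq N-l}f(t-u)f(t+l-v)$. Then
\[\|q\|_2^2=\Delta^2\sum_{0<t,t'\leq N-l}\gamma(t-t')^2\leq CN^{4d_*}\]
and
\[\int|q(u,u)-G_l(u)1_{(0,N]}(u)|\,du\leq C+C\int\min\{|x|,N\}(1+|x|)^{2d-2}\,dx\leq CN^{2d}.\]
By (\ref{product}),
\begin{equation}\label{sample}
\Big\|N\hat\gamma_N(l)-\int_{(0,N]}G_l\,d[L]\Big\|_1\leq CN^{2d_*}.
\end{equation}
Together with (\ref{lln}), this shows that $\hat\gamma_N(0)-\gamma(0)\to0$ in $L^1$, uniformly. The function $H:=G_h-\rho G_0$ has mean value zero, and $|H|\leq C\eps$. So (\ref{lln}) and (\ref{sample}) give $\|\hat\gamma_N(h)-\rho\hat\gamma_N(0)\|_1\leq C\bar r_{N,\Delta}$, which proves the upper bound.

By (b), it suffices to prove the lower bound when $\eps N^{2/\alpha}\geq x_0N^{2d_*}$ for a large constant $x_0$. Take $f_0$ from (\ref{pair}). Then
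\[\int_0^1H(s)\xi(s)\,ds=2\eta\big(\Var(\bar\xi)+O(\eta)\big)\geq c\eps,\]
so $|H|\geq c\eps$ on a subset of $[0,1]$ of measure at least $c$. Let $L$ have symmetric jumps $\pm N^{1/\alpha}$ at total rate $1/N$, and a Gaussian part which brings its variance to one. With probability $1/e$ there is exactly one jump in $(0,N]$, and its time is then uniformly distributed. Thus $|\int_{(0,N]}H\,d[L]|\geq c\eps N^{2/\alpha}$ with probability at least $c$. For large $x_0$ the claim follows from (\ref{sample}) and Markov's inequality.
\end{proof}

\section{Theorem for a fixed and known L\'evy process}
In this section $\Delta=1$, $\alpha\in(2,4)$ and $d\in(0,\frac12)$. The models in the proof of Theorem \ref{minimax} (b) change with $N$. One might therefore still hope for an estimator with a better exponent in every fixed model, at least when the law of $L$ is known. We show that there is none.

Let $\mathcal K$ be the set of continuous functions $f$ which vanish on $(-\infty,0]$ and satisfy $f(t)\sim C_dt^{d-1}$ as $t\to\infty$ for some $C_d>0$. With the norm $\sup_{t\geq0}(1+t)^{1-d}|f(t)|$, it is an open subset of a separable Banach space. Recall that a set is called meagre if it is a countable union of nowhere dense sets. By Baire's theorem, a meagre subset of $\mathcal K$ has a dense complement.

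\begin{theorem}\label{fixed}
There is a symmetric L\'evy process $L$ without Gaussian part, with $\E[L_1^2]=1$ and $\PP[|L_1|>x]\sim cx^{-\alpha}$ for some $c>0$, which has the following property. For every sequence of estimators $T_N=T_N(X_1,\ldots,X_N)$, which may depend on the law of $L$, the set
\[\big\{f\in\mathcal K:\ T_N-\rho_f=O_\PP(N^{-\varrho})\text{ for some }\varrho>1-2/\alpha\big\}\]
is meagre in $\mathcal K$.
\end{theorem}

For $d<1/\alpha$, all these pairs $(f,L)$ satisfy the assumptions of Theorem 3.1 in \cite{Sp}, which gives $\hat\rho_N-\rho_f=O_\PP(N^{2/\alpha-1})$. So the exponent found there is optimal at a generic kernel.

We will show that a generic subordinated Brownian motion has the stated property. Let $\kappa$ be a probability measure on $[0,\infty)$. Let $S$ be the two-sided subordinator with drift $\kappa(\{0\})$ and L\'evy measure $\pi(dy):=y^{-1}\kappa(dy)$ on $(0,\infty)$, so that
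\begin{equation}\label{exponent}
-\log\E[e^{-zS_1}]=\int\frac{1-e^{-zy}}y\,\kappa(dy).
\end{equation}
Here and below, difference quotients at $y=0$ are read as derivatives. Let $L$ be an independent Brownian motion run with the clock $S$. Then $L$ is symmetric, has variance one, and has Gaussian variance $\kappa(\{0\})$, see Theorem 30.1 in \cite{Sa}. We denote the law of $(X_1,\ldots,X_N)$ by $P^N_{f,\kappa}$.

Put $a:=\alpha/2-1\in(0,1)$ and
\[g_\kappa(x):=x^a\int_{(x,\infty)}\Big(1-\frac xy\Big)\kappa(dy)=x^a\int_x^\infty\pi((y,\infty))\,dy,\qquad x>0.\]
Let $\mathcal S$ be the set of all $\kappa$ for which the limit $g_\kappa(\infty)$ exists and is finite. We equip it with the sum of the Prokhorov distance and $\|g_\kappa-g_{\kappa'}\|_\infty$. Weak convergence implies pointwise convergence of $g_\kappa$, so $\mathcal S$ is complete. By the monotone density theorem, see Theorem 1.7.2 in \cite{BGT} and its version for tail integrals,
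\begin{equation}\label{tail}
y^{\alpha/2}\,\pi((y,\infty))\to a\,g_\kappa(\infty)\quad\text{as }y\to\infty.
\end{equation}
Let $\mathcal S_0$ consist of the probability measures
\[b\,\delta_0+\kappa_1+b'y^{-1-a}1_{(R,\infty)}(y)\,dy\]
with $b,R>0$, $b'\geq0$ and $\kappa_1$ compactly supported in $(0,\infty)$. Let $\mathcal S_1$ consist of all $\kappa\in\mathcal S$ with $\kappa(\{0\})=0$, $\int y^{-1}\kappa(dy)=\infty$ and $g_\kappa(\infty)>0$. In this integral we put $1/0=\infty$.

\begin{lemma}\label{topology}
(i) $\mathcal S_0$ is dense in $\mathcal S$, and $\mathcal S_1$ is a dense $G_\delta$-set.

(ii) Fix $N$. The map $(f,\kappa)\mapsto P^N_{f,\kappa}$ on $L^2(\R)\times\mathcal S$ is continuous in total variation at every point where $f\neq0$ is a continuous function and $\int y^{-1}\kappa(dy)=\infty$.
\end{lemma}

\begin{proof}
(i) Replace $\kappa$ on $(R,\infty)$ by $a(1+a)g_\kappa(\infty)y^{-1-a}\,dy$. For $x\geq R$ the new function $g$ equals $g_\kappa(\infty)$. For $x\leq R$, the contribution of $(R,\infty)$ to $x^{-a}g(x)$ is $R^{-a}g(R)+(R-x)\pi((R,\infty))$, and by (\ref{tail}) it changes by $o(R^{-a})$. Further, moving mass inside $[0,1/R]$ changes $g$ by $O(R^{-a})$. So we can move that mass to $0$, add $\delta_0/R$ and normalise. Letting $R\to\infty$ shows that $\mathcal S_0$ is dense.

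An element of $\mathcal S_0$ is approximated from $\mathcal S_1$ by spreading its atom at $0$ uniformly over a short interval starting at $0$, increasing $b'$ slightly and normalising. The three functionals defining $\mathcal S_1$ are upper semicontinuous, lower semicontinuous and continuous, respectively. Hence $\mathcal S_1$ is a $G_\delta$-set.

(ii) Given $S$, the data are centred Gaussian with covariance matrix
\[\Sigma=\Big(\int f(t-s)f(t'-s)\,dS_s\Big)_{1\leq t,t'\leq N}.\]
By (\ref{exponent}), the joint law of the integrals of finitely many step functions with respect to $S$ is weakly continuous in $\kappa$. Since $\E|\int u\,dS|\leq\|u\|_1$ for all $\kappa$, the law of $\Sigma$ is weakly continuous in $(f,\kappa)$. At a point as in the statement, $S$ is strictly increasing, and the translates of $f$ are continuous and linearly independent. So $\Sigma$ is almost surely positive definite there. Skorokhod's representation and Scheff\'e's lemma give the claim.
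\end{proof}

The following lemma controls the influence of the remote past. For a kernel $f_*$ we write $v_j:=(f_*(t-j))_{t=1,\ldots,N}\in\R^N$ for integers $j\leq N$, and $\Sigma_*:=\sum_{j\leq N}v_jv_j^\top$.

\begin{lemma}\label{leverage}
Every non-empty open set $\mathcal U\subset\mathcal K$ contains a kernel $f_*$ such that
\begin{equation}\label{nondeg}
\sum_{i\geq1}f_*(i)\big(f_*(i+h)-\rho_{f_*}f_*(i)\big)\neq0,
\end{equation}
and such that, for large $N$, the numbers $l_j:=v_j^\top\Sigma_*^{-1}v_j$ satisfy
\[l_j\leq1,\qquad\sum_{j\leq N}l_j=N,\qquad\sum_{j<-2N}l_j\leq C\log N.\]
\end{lemma}

\begin{proof}
Start with an $f_*\in\mathcal U$ which equals $C_dt^{d-1}$ for large $t$. By adding narrow bumps, we can make prescribed small changes to $f_*(1)$ and $f_*(1+h)$ while changing $\rho_{f_*}$ as little as we wish. For fixed $\rho_{f_*}$, the sum in (\ref{nondeg}) is a non-zero polynomial in these two values. So we can achieve (\ref{nondeg}).

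The function $F(x):=\sum_{j\geq0}f_*(j+1)e^{\mathrm ijx}$ is a trigonometric polynomial plus $C_de^{-\mathrm ix}$ times the polylogarithm $\operatorname{Li}_{1-d}(e^{\mathrm ix})$. Hence it is real analytic on $(0,2\pi)$, and $|F|\to\infty$ at both end points. Its imaginary part does not vanish identically, so it has countably many zeros. After another small change of $f_*(1)$, the function $F$ therefore has no zero. Then $|F|^2\geq c$, and all eigenvalues of $\Sigma_*$ are at least $c$, for every $N$.

Let $u_j:=\Sigma_*^{-1/2}v_j$. Then $l_j=|u_j|^2$ and $\sum_ju_ju_j^\top$ is the identity matrix. This gives the first two claims on $l_j$. For $j<-2N$, the entries of $v_j$ are $C_d|j|^{d-1}(1+t/|j|)^{d-1}$. By the binomial series, they are within $C2^{-p}|j|^{d-1}$ of a polynomial in $t$ of degree less than $p$. Let $\Pi$ be the orthogonal projection onto the image of these polynomials under $\Sigma_*^{-1/2}$. Then
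\[\sum_{j<-2N}l_j\leq\sum_{j\leq N}|\Pi u_j|^2+\sum_{j<-2N}|u_j-\Pi u_j|^2\leq p+CN4^{-p}.\]
Take $p=\lceil\log N\rceil$.
\end{proof}

We come to the main construction. The pair in section 2 relied on the scaling property of stable laws, which an arbitrary $\kappa$ does not have. However, $\kappa$ can be approximated by measures which, on a logarithmic scale, solve a differential equation with constant coefficients except at very small and very large jump sizes. The differential operator then provides an almost invisible change of the kernel.

\begin{lemma}\label{construction}
Let $\kappa\in\mathcal S_0$, and let $\mathcal U\subset\mathcal K$ be open and non-empty. For large $N$ there are $\kappa_N\in\mathcal S$ with $\kappa_N(\{0\})>0$ and $f_{N,0},f_{N,1}\in\mathcal U$ such that
\[\kappa_N\to\kappa,\qquad\TV\big(P^N_{f_{N,0},\kappa_N},P^N_{f_{N,1},\kappa_N}\big)\to0,\qquad|\rho_{f_{N,0}}-\rho_{f_{N,1}}|\geq N^{2/\alpha-1-o(1)}.\]
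\end{lemma}

\begin{proof}
Constants may depend on $\kappa$ and $\mathcal U$, but not on $N$.

1. Take $f_*$ from Lemma \ref{leverage}. For $\zeta\in(0,\frac12)$, let $\phi(t):=i$ if $|t-i|\leq\zeta$ with $i\in\Z$, and interpolate linearly. Let $\ell_0$ be continuous with period $1$, such that $|\ell_0|\leq\zeta$ and $\ell_0(s)=s$ for $|s|\leq\zeta$. Put
\[f_0:=e^{\ell_0/2}\,(f_*\circ\phi).\]
As $\zeta\to0$, we have $f_*\circ\phi\to f_*$ in $\mathcal K$ and $f_0\to f_*$ in $L^2(\R)$. We fix $\zeta$ so small that two things hold. First, (\ref{nondeg}) remains true with $\rho_{f_0}$ in place of $\rho_{f_*}$. Second, $e^{\ell/2}(f_*\circ\phi)\in\mathcal U$ for every continuous $\ell$ with $|\ell|\leq\zeta$ and $\ell(\infty)=0$.

2. Define
\[\omega:=(\log N)^{1/4},\quad k:=\lceil4\omega^3\rceil,\quad A:=\frac k\omega,\quad\tau:=N^{2/\alpha},\quad\theta:=\frac{\tau}{N\log N}=\frac{\tau^{-a}}{\log N}.\]
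Let $\mathcal E_A$ be the exponential distribution with rate $A$. Let $Z$ have the law $\mathcal E_A^{*k}$ and put $\Xi:=e^{Z-\omega}$. Then $\E[Z]=\omega$, $\Var(Z)=\omega^2/k\to0$ and $\E[\Xi]=e^{-\omega}(1-1/A)^{-k}\to1$. So $\Xi\to1$ in $L^1$. Let $Y$ be independent of $\Xi$ with law $\kappa$, and define
\[\kappa_N:=\operatorname{Law}(\Xi Y)+\theta\tau^{-\theta}y^{\theta-1}1_{[e^{-\omega},\tau]}(y)\,dy-p_N\delta_0.\]
Here $p_N:=1-(e^{-\omega}/\tau)^\theta\to0$ is the mass of the middle term. For large $N$ this is a probability measure with $b_N:=\kappa_N(\{0\})\geq c$.

The function $g_{\kappa_N}(x)$ is the sum of $\E[\Xi^ag_\kappa(x/\Xi)]$ and of a term which vanishes for $x\geq\tau$. For $x<\tau$ that term is at most $\theta x^a\log(\tau/x)\leq C/\log N$. Since $g_\kappa$ is bounded and uniformly continuous as a function of $\log x$, we get $\kappa_N\in\mathcal S$ and $\kappa_N\to\kappa$.

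Let $\bar\kappa_N$ be the image under $w=\log y$ of the restriction of $\kappa_N$ to $(0,\infty)$. It has the form
\[\bar\kappa_N=\delta_{-\omega}*\mathcal E_A^{*k}*(\bar\kappa_1+\bar\kappa_2*\mathcal E_a)+q,\qquad q(w):=\theta e^{\theta(w-\log\tau)}1_{[-\omega,\log\tau]}(w),\]
with compactly supported finite measures $\bar\kappa_1,\bar\kappa_2$ which do not depend on $N$. If $\partial$ is the distributional derivative, then
\begin{equation}\label{green}
(1+\partial/A)\mathcal E_A=(1+\partial/a)\mathcal E_a=\delta_0,\qquad(\theta-\partial)q=\theta\,\delta_{\log\tau}-q(-\omega)\,\delta_{-\omega}.
\end{equation}

3. Let $n:=2k+4$ and $\eta:=n^{-2n}$, so that $\eta=N^{-o(1)}$. Let $\chi$ be the convolution of $n$ uniform densities on $[-\zeta/n,\zeta/n]$. It vanishes outside $[-\zeta,\zeta]$. For $i\leq n-2$, its derivative $\partial^i\chi$ is continuous and bounded by $(n/\zeta)^{i+1}$. Define
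\[u_1:=\eta\,(1-\partial)(1+\partial/a)(1+\partial/A)^k\prod_{i=1}^{k-1}(1+\partial/i)\,\chi,\qquad u:=(\theta-\partial)u_1.\]
The function $u$, and every function obtained from it by omitting some of the differential operators, is bounded by $\eta(Cn)^n\to0$. In an integral against $e^{zw}$, the operator $\partial$ acts as the factor $-z$. Hence
\[\int u_1(w)\,dw=\eta,\qquad\int u(w)\,dw=\theta\eta,\qquad\int e^{-w}u(w)\,dw=0.\]
By (\ref{green}),
\[\bar\kappa_N*u=u_-+u_+,\qquad u_+:=\theta\,u_1(\cdot-\log\tau),\]
where $u_-$ vanishes outside $[-\omega-C,-\omega+C]$ and $\|u_-\|_1\leq C$. The product of the operators $1+\partial/i$ is not used in this cancellation, so it is still present in each part of $u_-$. Moreover $\bar\kappa_N$ has mass $1-b_N$. Therefore
\begin{equation}\label{moments}
b_N\theta\eta+\int u_-(w)\,dw=0,\qquad\int e^{iw}u_-(w)\,dw=0\quad\text{for }i=1,\ldots,k-1.
\end{equation}

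4. For large $N$, the map $w\mapsto w+\int_{-\zeta}^we^{-x}u(x)\,dx$ is an increasing bijection of $[-\zeta,\zeta]$. Let $\ell_1$ be its inverse on this interval, extended with period $1$ and by $\ell_1=\ell_0$ outside $\Z+[-\zeta,\zeta]$. Put $f_1:=e^{\ell_1/2}(f_*\circ\phi)$. The image of the measure $e^{\ell_i(s)}\,ds$ on $[-\zeta,\zeta]$ under $\ell_i$ has the density $e^w$ for $i=0$ and $e^w+u(w)$ for $i=1$. So the two autocovariances at a lag $l\in\N_0$ differ by $\theta\eta\sum_if_*(i)f_*(i+l)$. By step 1,
\begin{equation}\label{separation}
|\rho_{f_1}-\rho_{f_0}|\geq c\,\theta\eta=N^{2/\alpha-1-o(1)}.
\end{equation}

5. Under $(f_i,\kappa_N)$, the conditional covariance matrix of the data is
\[\Sigma'+\sum_{j\leq N}V_j^{(i)}v_jv_j^\top,\qquad V_j^{(i)}:=\int_{j-\zeta}^{j+\zeta}e^{\ell_i(j-s)}\,dS_s.\]
The non-negative definite matrix $\Sigma'$ is the same for both $i$, and it is independent of the i.i.d.\ variables $V_j^{(i)}$. The law of $V^{(i)}_j$ is given by (\ref{exponent}) with a finite measure $\mu_i$ in place of $\kappa$. By step 4, $\mu_1-\mu_0$ consists of an atom of size $b_N\theta\eta$ at $0$ and of the density $u_-+u_+$ in the variable $w=\log y$.

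For $r\in[0,1]$, let $V^{(r)}$ correspond to $(1-r)\mu_0+r\mu_1$. Because of the drift, $V^{(r)}\geq c_1$ for a constant $c_1>0$. In law, $V^{(r)}$ is the sum of two independent subordinators at the times $1-r$ and $r$. The formula for their generators gives, for smooth $\Phi$ on $[c_1,\infty)$ which is bounded together with its derivatives,
\begin{equation}\label{interpolation}
\E[\Phi(V^{(1)})]-\E[\Phi(V^{(0)})]=\int_0^1\!\!\int\E\Big[\frac{\Phi(V^{(r)}+y)-\Phi(V^{(r)})}y\Big](\mu_1-\mu_0)(dy)\,dr.
\end{equation}

6. Take the two sequences $(V_j^{(0)})$ and $(V_j^{(1)})$ independent, and replace $V_j^{(0)}$ by $V_j^{(1)}$ successively for $j=N,N-1,\ldots$. Fix a Borel set in $\R^N$. At step $j$, let $\Phi(y)$ be its probability when the $j$-th variable is given the value $y\geq c_1$.

Every covariance matrix $\Sigma$ which occurs dominates $c_1\Sigma_*$, so $v_j^\top\Sigma^{-1}v_j\leq l_j/c_1$. The derivative of the Gaussian density with respect to $y$ is one half of its second derivative in the direction $v_j$. The Hermite polynomial of degree $2i$ has Gaussian $L^2$-norm $\sqrt{(2i)!}\leq2^i\,i!$. It follows that
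\[|\Phi^{(i)}(y)|\leq i!\,(l_j/c_1)^i,\qquad i\in\N_0.\]
Thus the difference quotient in (\ref{interpolation}) is a polynomial in $y$ of degree $k-1$, up to an error of at most $y^k(l_j/c_1)^{k+1}$. By (\ref{moments}), the atom and $u_-$ together annihilate this polynomial. Since $\omega k\geq4\log N$ and $C^k=N^{o(1)}$, their contribution to (\ref{interpolation}) is at most
\[Cl_j(Ce^{-\omega})^k\leq l_jN^{-3}.\]
On the support of $u_+$ we have $y\geq c\tau$, so $u_+$ contributes at most $C\theta\min\{1/\tau,l_j\}$.

As the replacement proceeds, the covariance matrices converge in $L^1$ and stay above $c_1\Sigma_*$. We may therefore sum over all $j$. By Lemma \ref{leverage},
\[\TV\big(P^N_{f_0,\kappa_N},P^N_{f_1,\kappa_N}\big)\leq N^{-2}+C\theta\Big(\frac N\tau+\log N\Big)\to0.\]

7. Finally, replace $\ell_i(t)$ in the definition of $f_i$ by $\ell_i(t)\min\{1,R/|t|\}$. The new kernels lie in $\mathcal U$ by step 1, and they converge to $f_i$ in $L^2(\R)$ as $R\to\infty$. By Lemma \ref{topology} (ii) and (\ref{separation}), they have the required properties if $R=R_N$ is large enough.
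\end{proof}

\begin{proof}[Proof of Theorem \ref{fixed}]
Let $\mathcal U_1,\mathcal U_2,\ldots$ be a base of non-empty open sets of $\mathcal K$. For $i,l\in\N$, let $\mathcal G_{i,l}$ be the interior of the set of all $\kappa\in\mathcal S$ for which there are $N\geq l$ and $f,\tilde f\in\mathcal U_i$ with
\begin{equation}\label{hard}
\TV\big(P^N_{f,\kappa},P^N_{\tilde f,\kappa}\big)<\tfrac13,\qquad|\rho_f-\rho_{\tilde f}|>2N^{2/\alpha-1-1/l}.
\end{equation}
By Lemma \ref{topology} (ii), the measures $\kappa_N$ of Lemma \ref{construction} lie in $\mathcal G_{i,l}$ for large $N$. Since $\mathcal S_0$ is dense, so is $\mathcal G_{i,l}$. By Baire's theorem, $\mathcal S_1\cap\bigcap_{i,l}\mathcal G_{i,l}$ is a dense $G_\delta$-set. Let $\kappa$ be any of its elements.

The corresponding process $L$ has no Gaussian part. A subordinator whose L\'evy measure has a regularly varying tail satisfies $\PP[S_1>y]\sim\pi((y,\infty))$, see \cite{EGV}. In law, $L_1^2$ is the product of $S_1$ and an independent squared normal variable. By Breiman's lemma \cite{Br}, such a factor changes a regularly varying tail asymptotically by a positive constant. So (\ref{tail}) gives $\PP[|L_1|>x]\sim cx^{-\alpha}$.

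Now let $(T_N)$ be given. For rational $\varrho>1-2/\alpha$ and $l\in\N$, put
\[\mathcal C_{\varrho,l}:=\big\{f\in\mathcal K:\ P^N_{f,\kappa}[|T_N-\rho_f|>N^{-\varrho}]\leq\tfrac13\text{ for all }N\geq l\big\}.\]
These countably many sets cover the set in the theorem. By Lemma \ref{topology} (ii) and the continuity of $\rho_f$, the probability is lower semicontinuous in $f$. So $\mathcal C_{\varrho,l}$ is closed.

Suppose that it contains some $\mathcal U_i$. Choose $l'\geq l$ with $1/l'<\varrho-(1-2/\alpha)$, and take $N\geq l'$, $f$ and $\tilde f$ as in (\ref{hard}) for $l'$. The events $\{|T_N-\rho_f|\leq N^{-\varrho}\}$ and $\{|T_N-\rho_{\tilde f}|\leq N^{-\varrho}\}$ are disjoint. They have probability at least $\frac23$ under $P^N_{f,\kappa}$ and $P^N_{\tilde f,\kappa}$, respectively. This contradicts (\ref{hard}). Hence $\mathcal C_{\varrho,l}$ is nowhere dense.
\end{proof}

\section{Remarks}

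\begin{remark}
Let $\Delta=1$ and let $f$ be constant on every interval $(i,i+1]$. Then $(X_t)_{t\in\Z}$ is a discrete-time moving average with i.i.d.\ noise, and $G_h=\rho G_0$. The proof of (\ref{sample}) uses only finite variance and $|f(t)|\leq K(1+t)^{d-1}$. For $d\neq\frac14$ it therefore gives $\hat\rho_N-\rho=O_\PP(N^{2d_*-1})$, whatever the tails are. So the third term of $r_{N,\Delta}$ is due entirely to the unobserved position of the jumps between the sampling times.
\end{remark}

\begin{remark}
Theorem \ref{minimax} tells how finely one has to sample. Let $d_*<1/\alpha$. The rate $N^{2d_*-1}$ of Gaussian noise is attainable over $\mathcal M$ if and only if
\[\Delta=O\big(N^{-(1-\alpha d_*)/(2\beta)}\big).\]
For the sample autocorrelation, this exponent has to be multiplied by $4/\alpha$.

Suppose instead that the number $M=N/\Delta$ of observations is prescribed and that $4\beta+2>\alpha$. Minimising $r_{N,\Delta}$ over the step gives the order
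\[M^{-2\beta(1-2d_*)/(2\beta+1-\alpha d_*)}.\]
For Lipschitz kernels, three moments and $d<\frac14$, this is $M^{-4/9}$, whereas a fixed step allows only $M^{-1/3}$. Under heavy tails it thus pays to observe a shorter stretch more densely.
\end{remark}

\begin{remark}
After multiplication by a constant, the kernel $t_+^d-(t-1)_+^d$ of fractional L\'evy noise satisfies our assumptions with $\beta=d$. So do the FICARMA kernels of \cite{BM}, which are convolutions of $t_+^{d-1}$ with bounded, exponentially decreasing functions. Theorem \ref{minimax} (a) therefore applies to these processes. Our lower bounds concern unknown kernels and make no claim about estimation within such a parametric family.
\end{remark}

\begin{remark}
Two points are left open. For $d=\frac14$, the proofs give Theorem \ref{minimax} (b) as stated, and (a) with $N^{-1/2}\log N$ in place of $N^{-1/2}$. A logarithmic gap thus remains at this value unless the third term dominates. Secondly, Theorem \ref{fixed} is proved for a generic element of $\mathcal S$. We do not characterise the L\'evy processes for which its conclusion holds.
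\end{remark}

\end{document}
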